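# Exponentially small convergence exponents of the dual PPA for fastest mixing and averaging problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual proximal point algorithm (PPA) of Chen, Liu, Sun and Toh for spectral norm approximation converges linearly under a Lipschitz condition on the dual solution mapping. We determine how much is lost without this condition on two of its test classes, the fastest mixing Markov chain and fastest distributed linear averaging problems, whose only datum is an unweighted graph. Subproblems are solved exactly, dual matrices are symmetric, and $\Lambda_k$ is the sum of the first $k$ penalty parameters. For every $d\ge2$ we construct a graph with $O(d)$ vertices on which the dual error is $\Omega(\Lambda_k^{-1/(2^d-2)})$. This holds from every starting point outside a hyperplane, including zero, if the first penalty parameter is large enough, and from an open set of starting points for any first parameter. Hence the worst-case convergence exponent on graphs with at most $n$ vertices is $2^{-\Theta(n)}$. With a constant parameter, the computed edge weights in these runs also converge sublinearly.

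**Keywords** Spectral norm approximation · PPA · Fastest mixing Markov chain · Error bound

**Mathematics Subject Classification** 90C22 · 90C25 · 05C50

## 1 Introduction

Let $\mathcal G=(V,E)$ be a connected graph with $n$ vertices and unsigned vertex–edge incidence matrix $N$. For edge weights $y\in\mathbb R^E$, write

$$X(y):=I-\frac1n\mathbf 1\mathbf 1^T-\sum_{ij\in E}y_{ij}(e_i-e_j)(e_i-e_j)^T .$$

The fastest distributed linear averaging (FDLA) problem [19] and the fastest mixing Markov chain (FMMC) problem [2] are, respectively,

$$\min_y\|X(y)\|_2\qquad\text{and}\qquad\min_y\{\|X(y)\|_2\mid y\ge0,\ Ny\le\mathbf 1\}.\tag{1}$$

Chen, Liu, Sun and Toh [3] solve these and other spectral norm approximation problems by a dual PPA. They prove global convergence under Slater conditions. They also prove linear convergence when the inverse of the dual operator is Lipschitz continuous at the origin, and the rate is superlinear if the penalty parameters tend to infinity [3, Theorem 3.2]. Later work weakened the hypothesis to quadratic growth of the dual problem, which follows from suitable strict complementarity conditions [5,6].

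In the experiments of [3], the graph problems (1) are the most demanding class. They contain no numerical data that could be tuned to produce a degeneracy, so one may hope that they need no such hypothesis, or at least admit a common polynomial rate for the dual error. We show that neither is true.

For general semidefinite programs, Sturm [16] proved Hölder error bounds and gave an example, based on repeated squaring, with an exponentially small exponent. The consequences of such degeneracy have been studied for alternating projections [8], path-following methods [15] and the primal-dual hybrid gradient method [11]; see also [13]. The closest construction to ours is due to Tanigawa [17], who showed that positive semidefinite matrix completion can have singularity degree linear in the number of vertices. There the prescribed entries are chosen together with the graph. Bhardwaj, Chen and Narayanan [1] encode semidefinite feasibility in Max-Cut relaxations. These results do not give lower bounds for (1), and we know of no earlier graph on which the dual PPA has been proved to converge sublinearly.

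We make three contributions. First, for a semialgebraic convex function with a unique minimizer, we show that a single curve of slow growth forces entire PPA trajectories to be slow. Second, we construct graphs with $O(d)$ vertices on which both dual problems have a unique solution and a curve of growth order $2^d$. This gives Theorem 4.1, our main result, which matches the general upper bound up to the constant in $2^{-\Theta(n)}$. Third, since these graphs are very large, we give sparse FMMC instances with $8(d+1)^2+2$ vertices and explicit constants.

Section 2 collects the tools, and Sect. 3 treats the PPA. The two families of graphs are built in Sects. 4 and 5. Section 6 discusses what remains open.

**Notation** The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$, while $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\mathcal S^n_+$ for the positive semidefinite cone and $\Pi_{\mathcal K}$ for the projection onto $\mathcal K$. Given parameters $\lambda_j>0$, we put $\Lambda_k=\lambda_0+\dots+\lambda_{k-1}$. Constants in convergence estimates may depend on the graph, the starting point and $\lambda_0$.

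## 2 Preliminaries

We give the formulas for FMMC. Those for FDLA are obtained by deleting the components $s$ and $g$. Let $\mu$ be the optimal value and $Y^*$ the optimal set of (1). Define

$$\mathcal K:=\{z=(Z,s,g)\mid Z=Z^T,\ \|Z\|_*\le1,\ s\in\mathbb R^E_+,\ g\in\mathbb R^V_+\},\qquad \ell(y):=(X(y),-y,Ny-\mathbf 1).$$

A point $z\in\mathcal K$ is *dual feasible* if

$$\mathcal A(Z)+s=N^Tg,\qquad\text{where }\mathcal A(Z)_{ij}:=Z_{ii}+Z_{jj}-2Z_{ij}\quad(ij\in E).\tag{2}$$

Then $\langle\ell(y),z\rangle$ does not depend on $y$ and is the dual objective value. Put $f(z)=\mu-\langle\ell(0),z\rangle$ for dual feasible $z$, and $f(z)=+\infty$ otherwise. The primal and dual Slater conditions hold for every graph, so $\min f=0$. With exact subproblem solutions, Algorithm 3.1 of [3] reads

$$z^{k+1}=\arg\min_z\Big\{f(z)+\frac1{2\lambda_k}\|z-z^k\|^2\Big\}=\Pi_{\mathcal K}\big(z^k+\lambda_k\ell(y^{k+1})\big),\tag{3}$$

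where $y^{k+1}$ is any solution of the inner problem. Such iterates satisfy all the inner stopping criteria of [3]. That paper allows nonsymmetric $Z$, but a symmetric $Z^0$ produces symmetric iterates. All our statements, including those on uniqueness and open sets, refer to symmetric $Z$.

The distance from $z^k$ to any minimizer is nonincreasing, and $\|z^{j+1}-z^j\|^2\le2\lambda_j(f(z^j)-f(z^{j+1}))$. By the Cauchy–Schwarz inequality,

$$\|z^k-z^j\|^2\le2\Lambda_kf(z^j)\qquad(j<k).\tag{4}$$

**Proposition 2.1** *Let $\bar y$ be primal feasible with $\bar\mu=\|X(\bar y)\|_2>0$. The maximum of $\langle\ell(\bar y),\cdot\rangle$ over $\mathcal K$ is $\bar\mu$, and the set $F$ of maximizers is described by the following conditions:*

(a) *$s_e=0$ if $\bar y_e>0$, and $g_i=0$ if $(N\bar y)_i<1$;*

(b) *$Z=Z_+-Z_-$, where $Z_\pm\succeq0$, $X(\bar y)Z_\pm=\pm\bar\mu Z_\pm$ and $\operatorname{Tr}Z_++\operatorname{Tr}Z_-=1$.*

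*If $F$ contains a dual feasible point, then $\bar y$ is optimal and the dual solutions are exactly the dual feasible points of $F$. Moreover, for $z\in\mathcal K$ and $\varepsilon=\bar\mu-\langle\ell(\bar y),z\rangle$, we have $\operatorname{dist}(z,F)=O(\sqrt\varepsilon)$ as $\varepsilon\to0$.*

*Proof* Let $Z_\pm$ be the positive and negative parts of $Z$. Then

$$\varepsilon=\bar\mu(1-\|Z\|_*)+\langle\bar\mu I-X(\bar y),Z_+\rangle+\langle\bar\mu I+X(\bar y),Z_-\rangle+\langle\bar y,s\rangle+\langle\mathbf 1-N\bar y,g\rangle .$$

Every term is nonnegative. This gives the description of $F$, and weak duality gives the assertion on optimality. Compressing $Z_\pm$ to the eigenspaces for $\pm\bar\mu$ changes their traces by $O(\varepsilon)$, and hence changes the matrices by $O(\sqrt\varepsilon)$. Rescaling them and setting the entries in (a) to zero produces a point of $F$. □

As in [9,14], we regard $Z_\pm$ as Gram matrices of two embeddings of the graph, so that (2) compares squared edge lengths.

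The next upper bound follows directly from known results.

**Proposition 2.2** *For either problem on any connected graph with $n$ vertices,*
$$\operatorname{dist}(z^k,\arg\min f)=O\big(\Lambda_k^{-1/4^n}\big).$$

*Proof* Güler [10] proved that $f(z^k)\le\operatorname{dist}(z^0,\arg\min f)^2/(2\Lambda_k)$. We also use Sturm's error bound [16], in the form that does not count polyhedral factors [12]. It states that if an affine space $\mathcal V$ meets $\mathcal C=\mathcal S^n_+\times\mathcal S^n_+\times\mathbb R^q_+$, then $\operatorname{dist}(x,\mathcal C\cap\mathcal V)=O(\operatorname{dist}(x,\mathcal V)^{1/2^{2n-2}})$ on bounded subsets of $\mathcal C$.

Apply this to $x=(Z^k_+,Z^k_-,s^k,g^k,1-\|Z^k\|_*)$, with $\mathcal V$ defined by (2), the trace equation and equality of the objective to $\mu$. The only nonzero residual is $f(z^k)$. □

Finally, we need the fact that rescaled sublevel sets move along a path of finite length in the Hausdorff distance $d_H$. This is an instance of the principle developed by Daniilidis and Drusvyatskiy [7] for tame sweeping processes.

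**Proposition 2.3** *Let $f\ge0$ be a closed convex semialgebraic function with $f(0)=0$, and let $\gamma>2$ be an integer. Put $C_t:=\{x\mid\|x\|\le1,\ f(tx)\le t^\gamma\}$. There is a function $\varphi\ge0$, integrable on $(0,1)$, such that $d_H(C_{t'},C_t)\le\int_{t'}^t\varphi$ for $0<t'<t\le1$.*

*Proof* The proof is given in the Appendix. □

## 3 Lower bounds for the proximal point algorithm

### 3.1 The dual iterates

**Theorem 3.1** *Let $f$ be a closed convex semialgebraic function with a unique minimizer $z^*$, and let $f(z^*)=0$. Suppose that for some integer $\gamma>2$ and some $D\ne0$ there is a curve with*

$$\zeta(t)=z^*+tD+o(t),\qquad f(\zeta(t))=O(t^\gamma)\qquad(t\downarrow0).\tag{5}$$

*Consider the exact PPA in either of the following cases:*

(i) *$\langle z^0-z^*,D\rangle>0$, and $\lambda_0$ exceeds a threshold depending on $z^0$;*

(ii) *$\lambda_0>0$ is arbitrary, and $z^0$ lies in a certain open set, depending on $\lambda_0$, whose closure contains $z^*$.*

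*Then there are $c_0,C_0>0$ such that, for all positive $\lambda_1,\lambda_2,\dots$ and all $k\ge1$,*

$$\|z^k-z^*\|\ge c_0\Lambda_k^{-1/(\gamma-2)},\qquad f(z^k)\le C_0\|z^k-z^*\|^\gamma.\tag{6}$$

*Proof* Translate so that $z^*=0$, and rescale $t$ so that $f(\zeta(t))\le t^\gamma$ for small $t$. For $k\ge1$ write $r_k=\|z^k\|$ and $t_k=f(z^k)^{1/\gamma}$. Both sequences are nonincreasing. By its definition, $z^{k+1}$ is the point of $\{f\le t_{k+1}^\gamma\}$ nearest to $z^k$.

Given $\alpha\in(0,1/2]$, choose $\bar t\le1$ with $\int_0^{\bar t}\varphi\le\alpha/2$. We first prove (6) under the condition

$$0<2\alpha t_1<r_1<\alpha\bar t,\tag{7}$$

and then verify (7).

*Step 1: the ratio $r_k/t_k$ stays bounded below.* We prove by induction that $z^k\neq0$ and

$$\alpha_k:=\min\{1,r_k/t_k\}\ \ge\ 2\alpha-\int_{t_k}^{t_1}\varphi\ \ge\ \alpha.\tag{8}$$

This holds for $k=1$. Assume it for $k$, and put $e=z^k/r_k$. By convexity, $C_{t_k}$ contains both $\alpha_ke$ and $\alpha e$.

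Let $0<\sigma\le r_k/2$ and $T=2\sigma/\alpha$, so that $T\le\bar t$. Proposition 2.3 provides a point $x$ with $f(x)\le T^\gamma$ and $\|x-2\sigma e\|\le\sigma$. Hence $\|z^k-x\|\le r_k-\sigma$. Comparing $x$ with $z^{k+1}$ in the proximal problem gives

$$(r_k-r_{k+1})^2\le(r_k-\sigma)^2+2\lambda_k(2\sigma/\alpha)^\gamma.\tag{9}$$

For small $\sigma$ the right side is less than $r_k^2$. Thus $z^{k+1}\ne0$, and $t_{k+1}>0$ by uniqueness of the minimizer.

Put $\varepsilon=\int_{t_{k+1}}^{t_k}\varphi$. The set $\{f\le t_{k+1}^\gamma\}$ contains a point within $t_{k+1}\varepsilon$ of $t_{k+1}\alpha_ke$. Since $t_{k+1}\alpha_k\le r_k$, we obtain

$$r_k-r_{k+1}\le\|z^k-z^{k+1}\|\le r_k-t_{k+1}(\alpha_k-\varepsilon).$$

Therefore $\alpha_{k+1}\ge\alpha_k-\varepsilon$. This proves (8), and with it the second inequality in (6).

*Step 2: the rate.* Suppose that $r_k\le r_1/2$, and let $j<k$ be the last index with $r_j\ge2r_k$. We claim that

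$$r_k^2\le2\Lambda_k(8r_k/\alpha)^\gamma.\tag{10}$$

If $r_j\le8r_k$, this follows from (4) and (8), because $\|z^j-z^k\|\ge r_k$. Otherwise apply (9) at index $j$ with $\sigma=4r_k$. Since $r_{j+1}<2r_k$,

$$2\lambda_j(8r_k/\alpha)^\gamma\ge(r_j-2r_k)^2-(r_j-4r_k)^2\ge r_k^2.$$

Thus every $k$ satisfies either (10) or $r_k>r_1/2$. As $\Lambda_k\ge\lambda_0$, the first inequality in (6) follows.

*Step 3: verification of (7).* In case (i), choose $\alpha$ so that $\|z^0-\zeta(t)\|\le\|z^0\|-3\alpha t$ for all small $t$. For any $\lambda_0$, the point $\zeta(t)$ with $t$ small has a lower proximal objective than $0$. Hence $t_1>0$. As $\lambda_0\to\infty$, the points $z^1$ stay bounded and $f(z^1)\to0$, so $r_1,t_1\to0$. For large $\lambda_0$, the nearest point property gives

$$\|z^0\|-r_1\le\|z^0-z^1\|\le\|z^0-\zeta(t_1)\|\le\|z^0\|-3\alpha t_1,$$

and (7) holds.

In case (ii), take $\alpha=\min\{1/2,\|D\|/4\}$. The proximal mapping and the Moreau envelope are continuous, so $r_1$ and $t_1$ depend continuously on $z^0$. Thus (7) defines an open set of starting points. For $z^0=\zeta(t)$ we have $t_1\le t$, and (4) gives $r_1=t\|D\|+o(t)$. The open set therefore contains $\zeta(t)$ for all small $t>0$. □

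### 3.2 The primal iterates

Slow dual convergence is inherited by the edge weights.

**Proposition 3.1** *Consider either problem in (1), with $\mu>0$. Suppose that the iterates (3), with constant $\lambda_k=\lambda$, converge to $z^*$ and satisfy (6) for some $\gamma>2$. Then*

$$\limsup_{k\to\infty}\ k^{1+1/(\gamma-2)}\operatorname{dist}(y^k,Y^*)>0.$$

*Proof* Let $r_k=\|z^k-z^*\|$, and take a subsequence along which $(z^k-z^*)/r_k$ tends to some $e$. Apply Proposition 2.1 with $\bar y$ in the relative interior of $Y^*$. It gives $\operatorname{dist}(z^k,F)=O(r_k^{\gamma/2})=o(r_k)$. Hence we can fix $\hat z\in F$ with $\langle e,\hat z-z^*\rangle>0$.

The affine function $\mu-\langle\ell(\cdot),\hat z\rangle$ is nonnegative on $Y^*$ and zero at $\bar y$, so it vanishes on $Y^*$. By the projection formula in (3), there is a constant $C$ with

$$\langle z^j-z^{j+1},\hat z-z^{j+1}\rangle\le\lambda\big(\mu-\langle\ell(y^{j+1}),\hat z\rangle\big)\le C\operatorname{dist}(y^{j+1},Y^*).$$

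The left side is at least $\langle z^j-z^{j+1},\hat z-z^*\rangle-(r_j^2-r_{j+1}^2)/2$. Summing over $j\ge k$ yields

$$C\sum_{j>k}\operatorname{dist}(y^j,Y^*)\ge\langle z^k-z^*,\hat z-z^*\rangle-r_k^2/2 .$$

Along the subsequence, the right side is eventually at least a positive multiple of $k^{-1/(\gamma-2)}$. This is impossible if the summands are $o(j^{-1-1/(\gamma-2)})$. □

## 4 A family of graphs of linear size

We first construct a degenerate system of unit vectors and then realize it by a graph. In FMMC, an edge of weight zero imposes only an upper bound on a distance. The system must therefore use only lower bounds on inner products, together with the condition that the vectors sum to zero.

### 4.1 A degenerate system of unit vectors

The construction adapts the repeated squaring of [16]. The successive use of kernel vectors in its analysis is in the spirit of [4,17].

Fix $d\ge2$. Let $\mathcal I=\{p_j,q_j,a_j,b_j\mid0\le j\le d\}$, with subscripts read modulo $d+1$. Let $G^0$ be the symmetric matrix indexed by $\mathcal I$ that has unit diagonal and the following nonzero off-diagonal entries:

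$$G^0_{ip_j}=G^0_{iq_j}=G^0_{ip_{j+1}}=-G^0_{iq_{j+1}}=\tfrac14\quad(i\in\{a_j,b_j\}),\qquad G^0_{a_jb_j}=-\tfrac12\quad(j<d).$$

Obtain $G(t)$ from $G^0$ by subtracting $\delta_j:=t^{2^{d-j}}$ from the entries $(p_j,a_j)$, $(q_j,b_j)$ and their transposes, for $0\le j\le d$.

Partition $\mathcal I$ into *cells*: the pairs $\{p_j,a_j\}$ and $\{q_j,b_j\}$ for $1\le j\le d$, and the four remaining singletons. Let $U=\mathcal I\times\{\pm1\}$. Two elements of $U$ are *separated* if their first components lie in different cells. For a matrix $G$ indexed by $\mathcal I$, define $\widehat G_{(i,\iota),(i',\iota')}=\iota\iota'G_{ii'}$. Consider the system

$$\Gamma\succeq0,\quad\operatorname{diag}\Gamma=\mathbf 1,\quad\Gamma\mathbf 1=0,\tag{11}$$

$$\Gamma_{uu'}\ge\widehat{G^0}_{uu'}\quad\text{for all separated }u,u'\in U.\tag{12}$$

**Proposition 4.1** (i) *For $|t|\le1/4$, the matrix $\widehat{G(t)}$ satisfies (11) and differs from $\widehat{G^0}$ by at most $t^{2^d}$ on separated pairs.*

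(ii) *The only solution of (11)–(12) is $\widehat{G^0}$.*

*Proof* (i) Only $G(t)\succeq0$ needs proof. For $w\in\mathbb R^{\mathcal I}$ put

$$\nu_j=\tfrac14(w_{a_j}+w_{b_j}),\qquad\omega_j=\tfrac12(w_{a_j}-w_{b_j}),$$
$$\sigma_j=w_{p_j}+w_{q_j}+2\nu_j,\qquad\rho_j=w_{p_j}-w_{q_j}+2\nu_{j-1}.$$

Expansion gives

$$w^TG(t)w=4\nu_d^2-\omega_d^2+\sum_{j=0}^d\Big[\tfrac12(\sigma_j^2+\rho_j^2)+3\omega_j^2+\delta_j\big(8\nu_j^2-4\nu_j\sigma_j-2\omega_j\rho_j+4\omega_j\nu_{j-1}\big)\Big].\tag{13}$$

The term containing $\delta_j$ is at least

$$(8\delta_j-4|\delta_j|)\nu_j^2-|\delta_j|(\sigma_j^2+\rho_j^2+\omega_j^2)-\omega_j^2-4\delta_j^2\nu_{j-1}^2.$$

After this substitution, the coefficients of $\sigma_j^2$, $\rho_j^2$ and $\omega_j^2$ are positive. For $j<d$, the coefficient of $\nu_j^2$ is $4\delta_j-4\delta_{j+1}^2=0$. That of $\nu_d^2$ is at least $4-12|t|-4\delta_0^2>0$.

(ii) Let a solution $\Gamma$ be the Gram matrix of vectors $v_u$. For a cell $S$, let $v_S=\sum_{i\in S}(v_{(i,1)}+v_{(i,-1)})$. Sum (12) over all ordered separated pairs. The right sides sum to zero, while the left sides sum to

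$$\Big\|\sum_uv_u\Big\|^2-\sum_S\|v_S\|^2=-\sum_S\|v_S\|^2.$$

Hence every $v_S$ vanishes and every inequality in (12) is an equality.

Write $v_{(i,\pm1)}=m_i\pm o_i$, and let $G^0+\Delta\succeq0$ be the Gram matrix of the $o_i$. Then $\Delta_{ii}=-\|m_i\|^2$. Up to transposition, the only other entries of $\Delta$ that can be nonzero are $\Delta_{p_ja_j}$ and $\Delta_{q_jb_j}$ with $j\ge1$. By (13), the kernel of $G^0$ contains

$$w^j=2e_{a_j}+2e_{b_j}-e_{p_j}-e_{q_j}-e_{p_{j+1}}+e_{q_{j+1}}\qquad(0\le j<d).$$

Suppose that $j<d$ and $\Delta_{p_ja_j}=\Delta_{q_jb_j}=0$, as is the case for $j=0$. Then

$$0\le(w^j)^T(G^0+\Delta)w^j=-\sum_i(w^j_i)^2\|m_i\|^2 .$$

Thus $m_i=0$ on the support of $w^j$, and $\Delta w^j=0$. The coordinates $a_{j+1}$ and $b_{j+1}$ of the last equation give $\Delta_{p_{j+1}a_{j+1}}=\Delta_{q_{j+1}b_{j+1}}=0$.

By induction, $\Delta$ is diagonal and $m_i=0$ for $i\notin\{a_d,b_d\}$. The equations $v_S=0$ then give $m_{a_d}=m_{b_d}=0$. Hence $\Gamma=\widehat{G^0}$. □

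### 4.2 Construction of the graphs

Set $\mu=1/10$; this will be the optimal value. For $c\in\mathcal T:=\{1,0,\pm\frac14,\pm\frac12\}$, define

$$\xi_c=\frac{1320}{49+61c},\qquad\eta_c=\frac{\xi_c-1}{\mu},\qquad\pi_c=\frac{\mu\xi_c-1}{\eta_c}.$$

We have $12=\xi_1\le\xi_c<72$ and $0<\pi_c<\mu^2<1/\xi_c$. Fix a positive integer $K$ such that all the numbers $K\pi_c/(1-\pi_c)$ and $K(\xi_c-1)/2$ are integers.

The vertex set of $\mathcal G_d$ is the disjoint union of *classes* $H$, $A_{u,c}$ and $B_{u,c}$, where $u\in U$ and $c\in\mathcal T$. Their sizes are

$$|H|=\tfrac12K|U|\sum_{c\in\mathcal T}(\xi_c-1),\qquad|A_{u,c}|=K,\qquad|B_{u,c}|=\frac{K\pi_c}{1-\pi_c}.$$

Since $|U|=8(d+1)$, the number of vertices is an absolute constant times $d+1$. There are three kinds of edges.

(E1) Each class is a clique, and $A_{u,c}$ is completely joined to $H$ and to $B_{u,c}$.

(E2) For each $u$ and each $c\ne1$, one edge joins $A_{u,c}$ to $A_{u,1}$.

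(E3) For each separated pair $\{u,u'\}$, taken in either order, one edge joins $A_{u,c}$ to $B_{u',1}$, where $c=\widehat{G^0}_{uu'}$.

Define a Markov chain $P$ that first selects a class and then a uniformly random vertex of that class. The probabilities of changing class are

$$A_{u,c}\to H:\ 1-\frac1{\xi_c},\qquad H\to A_{u,c}:\ \frac{K(1-1/\xi_c)}{|H|},$$
$$A_{u,c}\to B_{u,c}:\ \pi_c,\qquad B_{u,c}\to A_{u,c}:\ 1-\pi_c.$$

Otherwise the current class is selected. This has positive probability, because $\pi_c<1/\xi_c$ and the probability of leaving $H$ is at most $2/\xi_1$. By the choice of class sizes, $P$ is symmetric. Its diagonal is positive, and its edge weights $\bar y$ are positive exactly on (E1). Note that $X(\bar y)=P-\mathbf 1\mathbf 1^T/n$.

Let $x^{u,c}\in\mathbb R^V$ equal $\xi_c$ on $A_{u,c}$, $\xi_c+\eta_c$ on $B_{u,c}$, and zero elsewhere. Let $h\in\mathbb R^V$ equal $h_0:=2/(1+\mu)$ on $H$, $h_0-\xi_c$ on each $A_{u,c}$, and $h_0-\xi_c+\eta_c$ on each $B_{u,c}$.

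**Proposition 4.2** *We have $\|X(\bar y)\|_2=\mu$. The eigenspace of $X(\bar y)$ for $-\mu$ is spanned by $h$, and its eigenspace for $\mu$ is $\operatorname{span}\{x^{u,c}\}\cap\mathbf 1^\perp$.*

*Proof* The matrix $P$ annihilates vectors that sum to zero on each class, so it suffices to study class-constant vectors. Using $\pi_c\eta_c=\mu\xi_c-1$ and $\mu\eta_c=\xi_c-1$, we find that $(I-P)h$ takes the values

$$2,\qquad2-(1+\mu)\xi_c,\qquad(1-\pi_c)\eta_c=2+(1+\mu)(\eta_c-\xi_c)$$

on $H$, $A_{u,c}$ and $B_{u,c}$, respectively. Hence $Ph=-\mu h$. The vector $h$ is negative on the $A$-classes and positive elsewhere. After the signs of the $A$-coordinates are reversed, the matrix of $-P$ on the classes is irreducible with nonnegative off-diagonal entries. By the Perron–Frobenius theorem, $-\mu$ is the smallest eigenvalue of $P$ and is simple.

Similarly, $(I-P)x^{u,c}$ equals $(1-\mu)\xi_c$ on $A_{u,c}$ and $(1-\pi_c)\eta_c=(1-\mu)(\xi_c+\eta_c)$ on $B_{u,c}$. Therefore

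$$Px^{u,c}=\mu x^{u,c}+\kappa_c\mathbf 1_H\qquad\text{with }\kappa_c>0.\tag{14}$$

The compression of $P$ to the hyperplane $\mathbf 1_H^\perp$ is a direct sum of irreducible nonnegative $2\times2$ blocks. By (14), their Perron vectors are the $x^{u,c}$, with eigenvalue $\mu$. By interlacing, $1$ is the only eigenvalue of $P$ above $\mu$, and it is simple.

If $Px=\mu x$, then $x\perp\mathbf 1$, and pairing $x$ with (14) shows that $x\perp\mathbf 1_H$. Thus $x$ is a combination of the $x^{u,c}$. Conversely, let $x\perp\mathbf 1$ be such a combination. Then $Px-\mu x$ is a multiple of $\mathbf 1_H$ with zero sum, so it vanishes. □

**Proposition 4.3** *On $\mathcal G_d$, both problems in (1) have optimal value $1/10$ and a unique dual solution $z^*$. For each problem, there is a curve of dual feasible points such that*

$$\zeta(t)=z^*+tD+O(t^2),\qquad f(\zeta(t))=O(t^{2^d})$$

*as $t\to0$ from either side, and $\langle z^*,D\rangle<0$.*

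*Proof* We determine the dual feasible points satisfying (a) and (b) of Proposition 2.1. Condition (a) says that $g=0$ and that $s=0$ on (E1). Thus $\mathcal A(Z)$ must be zero on (E1) and nonpositive on the other edges. For FDLA it must be zero on all edges.

By Proposition 4.2, $Z_-=\tau hh^T$ for some $\tau\ge0$, and the range of $Z_+$ lies in the span of the $x^{u,c}$. The edges between $H$ and $A_{u,c}$ force the diagonal of $Z_+$ on $A_{u,c}$ to equal $\tau\xi_c^2$. Hence $\tau>0$, and $Z_+/\tau$ is the Gram matrix of an embedding

$$H\mapsto0,\qquad A_{u,c}\mapsto\xi_cv_{u,c},\qquad B_{u,c}\mapsto(\xi_c+\eta_c)v_{u,c}$$

with unit vectors $v_{u,c}$. All the equations on (E1) then hold.

An edge of (E2) requires $\|\xi_cv_{u,c}-\xi_1v_{u,1}\|\le\xi_c-\xi_1$. This means that $v_{u,c}=v_{u,1}$, in which case equality holds. Put $x^u=\sum_cx^{u,c}$, and let $\Gamma$ be the Gram matrix of the $v_{u,1}$. The conditions $Z_+\mathbf 1=0$ and $\operatorname{Tr}Z_++\operatorname{Tr}Z_-=1$ now say that $\Gamma$ satisfies (11) and that

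$$Z=Z(\Gamma):=\tau\Big(\sum_{u,u'}\Gamma_{uu'}x^u(x^{u'})^T-hh^T\Big),\qquad\tau^{-1}=\sum_u\|x^u\|^2+\|h\|^2.$$

Finally, consider an edge of (E3). Since $\xi_1=12$ and $\eta_1=110$, the corresponding entry of $\mathcal A(Z(\Gamma))$ is

$$\tau\big[\xi_c^2+122^2-244\xi_c\Gamma_{uu'}-(\xi_c+98)^2\big]=244\,\tau\xi_c(c-\Gamma_{uu'}).\tag{15}$$

So (E3) imposes exactly (12), with equalities in the case of FDLA. By Propositions 4.1(ii) and 2.1, $\bar y$ is optimal and the unique dual solution is $Z^*=Z(\widehat{G^0})$, with $s=0$ and $g=0$.

To obtain the curve, let $W(t)=Z(\widehat{G(t)})$. By Proposition 4.1(i) and (15),

$$\|W(t)\|_*=1,\qquad\langle X(\bar y),W(t)\rangle=\mu,\qquad\mathcal A(W(t))=O(t^{2^d}).$$

Project $W(t)$ onto $\ker\mathcal A$, divide the result by its nuclear norm, and set $s=0$ and $g=0$. This changes $W(t)$ by $O(t^{2^d})$ and gives a dual feasible point $\zeta(t)$ with $f(\zeta(t))=O(t^{2^d})$.

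The vectors $x^u$ are orthogonal and have equal norms, and the positive and negative parts of $W(t)$ are orthogonal. Hence $\|W(t)\|^2$ is a constant plus a positive multiple of $\|G(t)\|^2$. The derivative of $\|G(t)\|^2$ at $t=0$ is $-2$, so $\langle z^*,D\rangle<0$. □

### 4.3 Convergence analysis

Let $R_k=\|Z^k-Z^{k-1}\|/\lambda_{k-1}$. This is the residual of the matrix equation in the stopping test of [3, Algorithm 3.1].

**Theorem 4.1** *Let $d\ge2$ and $\epsilon=1/(2^d-2)$. Consider FMMC or FDLA on the graph $\mathcal G_d$, which has $O(d)$ vertices and a unique dual solution $z^*$. There is a hyperplane $\mathcal H$, not containing $0$, with the following property. Run the exact dual PPA (3) in either of these cases:*

(i) *$z^0\notin\mathcal H$, and $\lambda_0$ exceeds a threshold depending on $z^0$;*

(ii) *$\lambda_0>0$ is arbitrary, and $z^0$ lies in a certain open set, depending on $\lambda_0$, whose closure contains $z^*$.*

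*Then there is $c_0>0$ such that, for all positive $\lambda_1,\lambda_2,\dots$,*

$$\|z^k-z^*\|\ge c_0\Lambda_k^{-\epsilon}\qquad\text{for all }k\ge1.$$

*If $\lambda_k$ is constant, then neither $\operatorname{dist}(y^k,Y^*)$ nor $R_k$ is $o(k^{-1-\epsilon})$.*

*Proof* Take $\mathcal H=z^*+D^\perp$. Apply Theorem 3.1 with $\gamma=2^d$ to the curve $\zeta(t)$ or $\zeta(-t)$ of Proposition 4.3. This gives the bound on $z^k$, and Proposition 3.1 gives the assertion on $y^k$.

Since $P$ has positive diagonal, the identity in the proof of Proposition 2.1 shows that $\|g^k\|=O(f(z^k))$. By (6), this is $o(\|z^k-z^*\|)$. Equation (2) then implies $\|z^k-z^*\|=O(\|Z^k-Z^*\|)$. The assertion on $R_k$ follows from $\|Z^k-Z^*\|\le\lambda_0\sum_{j>k}R_j$. □

**Remark 4.1** Let $\beta_n$ be the supremum of the exponents $\beta$ such that $\operatorname{dist}(z^k,\arg\min f)=O(\Lambda_k^{-\beta})$ for every run of (3) on every connected graph with at most $n$ vertices. Proposition 2.2 and Theorem 4.1 give

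$$\beta_n=2^{-\Theta(n)}$$

for both FMMC and FDLA. In particular, the Lipschitz hypothesis of [3, Theorem 3.2] cannot be removed for either class.

**Remark 4.2** The update rule (66) of [3] at most triples $\lambda_k$ in each iteration. The runs in Theorem 4.1 then have error $\Omega(3^{-\epsilon k})$. Asymptotically, each further correct digit of $z^*$ costs $2^{\Omega(n)}$ outer iterations.

For constant $\lambda_k$, the steps $\|z^{k+1}-z^k\|$ are nonincreasing, and their squares sum to $O(f(z^k))=O(1/k)$ from index $k$ on. This gives the standard bound $R_k=O(1/k)$. By Theorem 4.1, no larger exponent is valid for all graphs.

## 5 Small sparse instances

For FMMC, a simpler graph gives explicit bounds, although its size is quadratic in $d$.

Let $m=2(d+1)$, and now let $p_j,q_j$ $(0\le j\le d)$ denote the standard basis vectors of $\mathbb R^m$. Each vertex of $\mathcal G'_d$ carries a label in $\mathbb R^m$. Level 0 consists of two vertices $o,o'$, both labelled $0$. Level 1 consists of the signed basis vectors, and level 2 of the signed sums of two distinct basis vectors. *Base edges* join vertices whose labels are at distance one. We add the following edges:

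(F1) an edge from $o$ to $q_0-p_0$;

(F2) an edge from $q_{j-1}$ to $q_j-p_j$, for $1\le j\le d$;

(F3) edges from $e$ to $e'$ and to $-e'$, for each pair $\{e,e'\}$ of distinct basis vectors, in one chosen order, except the pairs $\{p_j,q_j\}$ $(0\le j\le d)$ and $\{p_{j-1},p_j\}$, $\{q_{j-1},q_j\}$ $(1\le j\le d)$.

The graph has $n=2m^2+2$ vertices and at most $5m^2$ edges.

**Theorem 5.1** *For $d\ge2$, the FMMC problem on $\mathcal G'_d$ has a unique dual solution $z^*$, and the exact dual PPA has the following properties.*

(i) *If $z^0=0$ and $\lambda_0$ is sufficiently large, then $\|z^k-z^*\|=\Omega(\Lambda_k^{-1/(2^d-2)})$.*

(ii) *There is a dual feasible $z^0$ such that, for any positive parameters, $\|z^k-z^*\|\ge1/(8m)$ as long as $\Lambda_k\le2^{2^d-5}$.*

*Proof* Give weight $1/2$ to the base edges at level 0, weight $1$ to the other base edges, and weight $0$ to the added edges. Let $L$ be the resulting Laplacian. The weighted degrees on the three levels are $m$, $2m-1$ and $2$. The largest eigenvalue of $L$ is at most the largest degree sum along a base edge, which is $3m-1$.

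The Schur complement of $L-I$ on level 1 is

$$I+\Sigma-\Big(1+\frac1{2(m-1)}\Big)\mathbf 1\mathbf 1^T,$$

where $\Sigma$ exchanges opposite labels. It has one negative eigenvalue and a kernel of dimension $m$. Thus the second smallest eigenvalue of $L$ is $1$, with multiplicity $m$. Let $Q\in\mathbb R^{n\times m}$ have the labels as its rows. Direct computation gives $LQ=Q$ and $Q^TQ=(4m-2)I$.

The chain $P=I-L/(2m-1)$ is feasible, and its diagonal vanishes exactly on level 1. Its objective value is $\mu=1-1/(2m-1)$, and all its eigenvalues exceed $-\mu$. The conditions of Proposition 2.1 therefore give $Z=QG'Q^T$ with $G'\succeq0$, and $g=0$ outside level 1. Equation (2) on the base edges says that all diagonal entries of $G'$ and all entries of $g$ on level 1 have one common value $\tau$. The trace condition gives $\tau=1/(m(4m-2))$.

Let $G'/\tau$ be the Gram matrix of unit vectors $\bar p_j,\bar q_j$. The edges (F3) make the corresponding pairs of vectors orthogonal. The edges (F1) and (F2) require

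$$\bar p_0=\bar q_0,\qquad\|\bar q_j-\bar p_j\|^2\le2\langle\bar q_j-\bar p_j,\bar q_{j-1}\rangle\quad(1\le j\le d).\tag{16}$$

If $\bar p_{j-1}=\bar q_{j-1}$, then (F3) makes this vector orthogonal to both $\bar p_j$ and $\bar q_j$, so $\bar p_j=\bar q_j$. By induction, the only solution consists of $d+1$ orthonormal vectors, each repeated twice. Hence $P$ is optimal and $z^*$ is unique.

For $0\le t\le1$, put $\delta_j=t^{2^{d-j}}/4$. Let $G(t)$ now denote the symmetric matrix with unit diagonal and nonzero off-diagonal entries

$$G(t)_{p_jq_j}=1-\delta_j,\qquad G(t)_{q_{j-1}q_j}=-G(t)_{p_{j-1}p_j}=\delta_j .$$

With $\sigma_j=w_{q_j}+w_{p_j}$ and $\rho_j=w_{q_j}-w_{p_j}$, we have

$$w^TG(t)w=\sum_{j=0}^d\Big[\Big(1-\frac{\delta_j}2\Big)\sigma_j^2+\frac{\delta_j}2\rho_j^2\Big]+\sum_{j=1}^d\delta_j(\sigma_j\rho_{j-1}+\sigma_{j-1}\rho_j).$$

This is nonnegative, because $\delta\sigma\rho\ge-\sigma^2/4-\delta^2\rho^2$, $\delta_j^2\le\delta_j/4$ and $\delta_{j+1}^2=\delta_j/4$.

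The matrix $Z=\tau QG(t)Q^T$ satisfies every edge inequality except the one for (F1). Set $g_o=2\tau\delta_0$, keep the other entries of $g$, and define $s$ by (2). This gives a dual feasible point $\zeta(t)$ with

$$f(\zeta(t))=\tfrac12\tau t^{2^d}.$$

Thus (5) holds with $\gamma=2^d$. Moreover $\langle z^*,D\rangle<0$, since $\|G(t)\|^2$ has negative derivative at $0$. Part (i) now follows from Theorem 3.1(i).

For (ii), take $z^0=\zeta(1/2)$. Then $\|z^0-z^*\|\ge\|G(1/2)-G(0)\|/m\ge\sqrt6/(8m)$. If $\Lambda_k\le2^{2^d-5}$, then (4) gives $\|z^k-z^0\|^2\le\tau/32\le1/(8m)^2$. The triangle inequality completes the proof. □

For $d=2$, part (i) gives sublinear convergence with a large constant parameter on a graph with 74 vertices. For $d=15$, the graph has 2050 vertices, fewer than the largest one tested in [3]. From the starting point in part (ii), with $\lambda_0=10$ and the parameter tripled at every step, the dual error is still at least $1/256$ after 20,000 exact iterations. This starting point has an extremely small objective gap, so the statement concerns distance to the solution, and a residual test would not detect the error.

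## 6 Conclusion

We have shown that the worst-case convergence exponent of the exact dual PPA for FMMC and FDLA is $2^{-\Theta(n)}$, the same order as the worst-case error bound exponent for general semidefinite programs. Thus the hypothesis behind the fast outer convergence in [3] is a real restriction even when the input is just a graph, and solving the inner problems exactly does not remove the need for it.

We have not determined the constant in $2^{-\Theta(n)}$. We also do not know whether sparse graphs attain this order, since Theorem 5.1 gives only $2^{-\Omega(\sqrt n)}$ for them. Finally, our bounds for the zero starting point require a large first parameter, and we make no claim about the particular ADMM warm start used in [3].

## Appendix: Proof of Proposition 2.3

We use two standard facts [18]. Every semialgebraic family of nonempty sets has a semialgebraic selection. Every semialgebraic function on $(0,1)$ is $C^1$ and monotone on some interval $(0,t_0)$.

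Each $C_t$ is compact and convex and contains $0$. Let $\rho=t'/t<1$. Then $\rho C_{t'}\subseteq C_t$, and convexity of $f$ gives $\rho^{\gamma-1}C_t\subseteq C_{t'}$. Hence $d_H(C_{t'},C_t)\le1-\rho^{\gamma-1}$.

Consequently, the support function $\psi(t,e)=\max_{x\in C_t}\langle e,x\rangle$, defined for $\|e\|=1$, is semialgebraic, locally Lipschitz in $t$, and 1-Lipschitz in $e$. Its left derivative in $t$ exists everywhere, and

$$\varphi(t):=\sup_{\|e\|=1}|\partial_t^-\psi(t,e)|\le(\gamma-1)/t$$

is semialgebraic. Since $d_H(C_{t'},C_t)=\max_e|\psi(t',e)-\psi(t,e)|$, it remains to prove that $\varphi$ is integrable near $0$.

Choose a semialgebraic curve $e(t)$ of unit vectors with $|\partial_t^-\psi(t,e(t))|\ge\varphi(t)/2$, and put $\chi(t)=\psi(t,e(t))$. Near $0$, the function $\chi$ and the coordinates of $e$ are bounded, monotone and $C^1$, so their derivatives are integrable. For $t'<t$,

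$$|\psi(t,e(t))-\psi(t',e(t))|\le|\chi(t)-\chi(t')|+\|e(t)-e(t')\|.$$

Dividing by $t-t'$ and letting $t'\uparrow t$ gives $\varphi(t)\le2(|\chi'(t)|+\|e'(t)\|)$ for small $t$. □
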